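# The Asymptotic Exponent of the Generalized Lattice Point Problem under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized lattice point problem asks for the best solution of a linear program that lies on an $n-q$ dimensional face of a given polytope. For fixed $n$ and $q$, enumeration solves a problem with $m$ inequalities in $O(m^{\kappa+1})$ operations, where $\kappa=\min(q,\lfloor n/2\rfloor)$. We show that under the Strong Exponential Time Hypothesis (SETH) no algorithm achieves an exponent below $(1-\varepsilon)\kappa$, once $\kappa$ is large in terms of $\varepsilon$. For extreme points ($q=n$) this holds with a nondegenerate polytope and a single side equation.

Under the same hypothesis, we show that concave quadratic minimization, testing a polytope for degeneracy, counting convex hull facets, and computing the width of a point set all have exponent $n/2-o(n)$, up to an additive constant, as the fixed dimension $n$ grows. Finally, under SETH the exponent of the generalized lattice point problem lies between $q$ and $q+1$ whenever $q\ge2$ and $n\ge q(q+3)/2$.

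## 1. Introduction

In the generalized lattice point (GLP) problem of Charnes, a linear function is minimized over those extreme points of a polytope $Q$ that satisfy additional linear constraints. Kirby, Love and Swarup [14] gave an early solution method. Glover and Klingman [10] extended the problem to faces of any dimension and attacked it with convexity cuts, which go back to Tuy's work on concave programming [22].

All of this work aims to find the best admissible extreme point without inspecting the others. By McMullen's upper bound theorem [17], $m$ inequalities in $n$ variables can produce on the order of $m^{\lfloor n/2\rfloor}$ extreme points, and no more. The underlying question is whether cuts, ranking, branching or 0-1 reformulation can substantially lower this exponent.

We show that, assuming SETH, no method can lower it by a fixed fraction in all large dimensions. More generally, the worst case exponent for $n-q$ dimensional faces is asymptotic to $\min(q,n/2)$. The exponent $n/2$ also governs Tuy's problem, even when it consists of maximizing the Euclidean norm. Some complexity hypothesis is needed, since all these exponents would be bounded if P = NP.

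Chandrasekaran, Kabadi and Murty [5] proved that it is NP-complete to detect degeneracy, or an extreme point with a prescribed objective value. This says nothing about the exponent in fixed dimension. Erickson [8] proved that $\Omega(m^{\lceil n/2\rceil-1})$ sidedness queries are needed to count convex hull facets or to detect a degenerate hull. His bound is unconditional, but applies only to algorithms restricted to such queries. For unrestricted algorithms, the closest result we know is that of Knauer, König and Werner [15], who exclude time $m^{o(n)}$ for norm maximization under the Exponential Time Hypothesis. They encode $k$-cliques of an $N$-node graph by order $N^2$ inequalities in dimension $2k$, so their reduction cannot give an exponent above $n/4$.

Our arithmetic tools come from work on pairs of points. Williams [23] and Chen [7] packed Boolean vectors into integers by the Chinese remainder theorem, and Saha, Xu and Ye [19] used number fields to carry the resulting quadratic lower bounds to arbitrarily slowly growing dimension. Section 3 adapts these ideas. The main obstacle here is that an exponent of $n/2$ leaves only two coordinates for each $m$-fold choice, and almost no coordinates for checking the choices against each other. We overcome it by letting the choices deform one another's polygons, so that the coordinates of an extreme point carry out the check.

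## 2. Problem Statement

Let $P=\{x\in R^n: Ax\le b\}$, and let $Q=\{x\in R^n:Dx\le d\}$ be bounded. Assume $n\ge2$ and $1\le q\le n$. Following [10], let $Q^*$ be the set of points of $Q$ at which at least $q$ linearly independent rows of $Dx\le d$ are active. The GLP problem is

$$\underset{x\in P\cap Q^*}{\text{Minimize}}\ cx .$$

We write $m$ for the total number of inequalities, including any sign restrictions, and put

$$\kappa=\min(q,\lfloor n/2\rfloor).$$

A system in $R^n$ is *degenerate* if more than $n$ of its rows are active at some feasible point. Logarithms are to base 2, and $[N]=\{1,\dots,N\}$.

The *exponent* of a problem in fixed dimension is the infimum of the numbers $\alpha$ for which it can be solved in time $O(m^\alpha\ell^{O(1)})$, where $\ell$ bounds the bit length of each rational datum. The algorithm and the implied constants may depend on the fixed parameters. We denote the exponent of the GLP problem by $e(n,q)$.

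<u>The Cost of Enumeration</u>

We always have

$$e(n,q)\le\kappa+1. \tag{1}$$

One method sets each collection of $q$ independent rows of $D$ to equality and solves the resulting linear program in $O(m)$ operations [18]. This gives exponent $q+1$.

For the other method, note that $P\cap Q^*$ is a union of faces of $P\cap Q$. If it is nonempty, some extreme point of $P\cap Q$ is therefore optimal. After finding the affine hull by $m$ linear programs, one can list these extreme points in $O(m\log m+m^{\lfloor n/2\rfloor})$ operations [6] and test each in $O(m)$. This gives exponent $\lfloor n/2\rfloor+1$.

<u>The Hypothesis</u>

SETH [12] asserts that for every $\delta>0$ there is a $w$ such that satisfiability of conjunctive normal form formulas with $v$ variables and at most $w$ literals per clause cannot be decided in time $O(2^{(1-\delta)v})$.¹

Call such a formula a *$(w,\gamma)$-formula* if each variable occurs in at most $\gamma$ clauses. The sparsification lemma [12, 13] states that for every $w$ and $\eta>0$ there is a $\gamma$ with the following property: in time $2^{\eta v}v^{O(1)}$, any formula of width $w$ can be written as a disjunction of at most $2^{\eta v}$ $(w,\gamma)$-formulas on the same variables. Hence SETH implies:

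**(H)** For every $\delta>0$ there are $w$ and $\gamma$ such that satisfiability of $(w,\gamma)$-formulas cannot be decided in time $O(2^{(1-\delta)v})$.

We may assume that clauses are nonempty and distinct, and that no clause mentions a variable twice.

## 3. Packings: Preliminaries

We need one integer multiplication to perform many Boolean multiplications at once.

Fix integers $\Lambda,W\ge2$. An *expression* of length $f$ is a formal sum of at most $W$ terms, each a product of between 1 and $\Lambda$ vectors from $\{0,1\}^f$. Componentwise arithmetic gives an expression $G$ a value $\mathrm{val}(G)\in\{0,\dots,W\}^f$.

Given a map $\varphi:\{0,1\}^f\to[M]$, let $\varphi(G)$ be the integer obtained by replacing each vector $u$ in $G$ by $\varphi(u)$. We call $(M,\varphi)$ a *packing* of length $f$ if, for all expressions $G$ and $G'$,

$$\varphi(G)\equiv\varphi(G')\pmod M\quad\text{implies}\quad \mathrm{val}(G)=\mathrm{val}(G').$$

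A *decoder* returns $\mathrm{val}(G)$ when given the residue of $\varphi(G)$. Its output on other residues is immaterial.

The obvious packing uses a different prime for each component. It has $\log M$ of order $f\log f$, and the factor $\log f$ is too large for use in fixed dimension. We remove it by means of number fields, as in the codes of Lenstra [16] and Guruswami [11] and in [19]. Two known facts are needed.

**Fact A** (Golod–Shafarevich towers with a split prime; see [21]).² There is a constant $\Delta\ge1$ such that, for each $\nu=2,4,8,\dots$, some totally real number field of degree $\nu$ has discriminant at most $\Delta^\nu$ and has the prime 2 completely split.

**Fact B** (Banaszczyk [2]). For a lattice in $R^\nu$, the covering radius times the length of a shortest nonzero dual vector is at most $\nu/2$.

Embed the ring of integers $\mathcal O$ of a field from Fact A in $R^\nu$ through its real embeddings $\sigma$. The dual lattice is the inverse different, whose nonzero elements have field norm at least $\Delta^{-\nu}$ in absolute value. By the arithmetic-geometric mean inequality they have length at least $\sqrt\nu/\Delta$. Thus $\mathcal O$ has covering radius at most $\Delta\sqrt\nu/2$, as observed in [3].

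**Lemma 1:** There is an absolute constant $C_0\ge1$ such that, for all $\Lambda,W\ge2$ and $f\ge1$, some packing of length $f$ has $\log M\le C_0\Lambda f\log W$.

**Proof:** Take a field from Fact A with $f\le\nu\le2f$, and choose $t$ with $W<2^t\le2W$. Since 2 splits completely,

$$\mathcal O/2^t\mathcal O\cong(Z/2^tZ)^\nu$$

as rings. Each $u\in\{0,1\}^f$, padded with zeros, thus determines a residue class. By the covering bound, this class contains an element $\alpha_u$ with

$$\frac1\nu\sum_\sigma\sigma(\alpha_u)^2\le W^2\Delta^2 .$$

The element 1 satisfies the same inequality.

Substitute the $\alpha_u$ into two expressions $G$ and $G'$, and let $\omega\in\mathcal O$ be the difference of the results. Pad each term with factors 1 until it has $\Lambda$ factors. Each term then satisfies

$$|\sigma(\alpha_1\cdots\alpha_\Lambda)|^{2/\Lambda}\le\frac1\Lambda\sum_i\sigma(\alpha_i)^2 .$$

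The function $|x|^{2/\Lambda}$ is subadditive, and $\omega$ has at most $2W$ terms. Hence

$$\frac1\nu\sum_\sigma|\sigma(\omega)|^{2/\Lambda}\le2W^3\Delta^2 .$$

Another use of the arithmetic-geometric mean inequality bounds the field norm:

$$|\mathrm{Nm}(\omega)|\le(2W^3\Delta^2)^{\Lambda\nu/2}\le(2W^3\Delta^2)^{\Lambda f}.$$

Let $M=2^s$ be the least power of 2 exceeding the right side, and let $\mathfrak p$ be a prime ideal over 2. Then $\mathcal O/\mathfrak p^s\cong Z/MZ$. Let $\varphi(u)\in[M]$ represent the image of $\alpha_u$.

If $\varphi(G)\equiv\varphi(G')\pmod M$, then $\omega\in\mathfrak p^s$. So $M$ divides $\mathrm{Nm}(\omega)$, which forces $\omega=0$. Reducing modulo $2^t\mathcal O$ shows that $\mathrm{val}(G)$ and $\mathrm{val}(G')$ agree modulo $2^t$. Since $2^t>W$, they are equal. ∎

The number fields never have to be computed. We find a very short packing by search and lengthen it by Chinese remaindering, in the manner of Chen [7].

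**Lemma 2:** There is a constant $C_1$, depending only on $\Lambda$, such that for each fixed $W$ there are packings of all lengths $f$ with $\log M\le C_1f\log W$, for which $M$, $\varphi$ and a decoder can be evaluated in time polynomial in $f$. The polynomial may depend on $\Lambda$ and $W$.

**Proof:** Let $f\ge2$ and $g=\lceil\log f\rceil$. Suppose $(M,\varphi)$ is a packing of length $g$ with $\log M\le Cg\log W$, where $C\ge1$. We extend it to length $f$.

Divide the components into $t=\lceil f/g\rceil$ blocks of length $g$, padding the last with zeros. Put $U=2^gWM^\Lambda$, and let $p_1,\dots,p_t$ be the first $t$ primes above $U$. Since $t\le U$, these are among the first $2U$ primes, and so are at most $4U^2$. Put $M'=\prod p_i$. Define $\varphi'(u)\in[M']$ to be congruent modulo $p_i$ to the code of the $i$th block of $u$.

If $G_i$ is the restriction of an expression $G$ to block $i$, then

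$$\varphi'(G)\equiv\varphi(G_i)\pmod{p_i},\qquad 0\le\varphi(G_i)\le WM^\Lambda<p_i .$$

We can therefore recover each integer $\varphi(G_i)$ and decode it. Thus $(M',\varphi')$ is a packing, and

$$\log M'\le\frac{2f}{g}\log(4U^2)\le10\Lambda Cf\log W .$$

Since $U=2^{O(g)}$, the additional computation is polynomial in $f$.

Now put $f_0=f$ and $f_{i+1}=\lceil\log f_i\rceil$. At length $g=f_3$, search exhaustively for a packing that satisfies Lemma 1, and tabulate its decoder. There are $2^{O(g2^g)}$ candidates, each to be tested on $2^{O(g)}$ pairs of expressions. As $2^g=O(\log\log f)$, this takes polynomial time. Three extensions then give length $f$, with $C_1=(10\Lambda)^3C_0\Lambda$. Bounded values of $f$ are handled by tables. ∎

## 4. Chain Representation of a Formula

A *chain* with $k$ stages and $N$ choices consists of affine functions

$$L_{ja}(y)=aB_j+\beta_{ja0}+\sum_{1\le i<j}\beta_{jai}\,y_i\qquad(j\in[k],\ a\in[N])$$

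and a linear form $h(y)=\sum_jh_jy_j$. The $\beta$'s are nonnegative integers, and the $B_j$ and $h_j$ are positive integers.

Each $\mathbf a=(a_1,\dots,a_k)\in[N]^k$ determines an integer point $y(\mathbf a)$ through the recursion $y_j=L_{ja_j}(y)$. An integer $\tau$ is *attained* if $h(y(\mathbf a))=\tau$ for some $\mathbf a$. We let $Y$ denote the box $\prod_j[0,(N+1)B_j]$.

**Lemma 3:** Given $w$ and $\gamma$, there are constants $\Lambda$ and $C$ such that the following holds for each fixed $k>\Lambda$. Consider a $(w,\gamma)$-formula with $v$ variables, and put $N=2^{\lceil v/(k-\Lambda)\rceil}$. In time $Nv^{O(1)}$ one can construct a chain, positive integers $\Gamma,S_1,\dots,S_k$ with

$$B_j=32k\Gamma S_j^2, \tag{2}$$

and a membership test, running in time $v^{O(1)}$, for a set $\mathcal T$ of integers in $[0,N^{C\log k}]$. These have the following properties.

(a) The formula is satisfiable if and only if some $\tau\in\mathcal T$ is attained.

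(b) For $y\in Y$, we have $aB_j\le L_{ja}(y)\le aB_j+S_j$.

(c) If $|y_j-L_{ja_j}(y)|\le1/(2\Gamma)$ for all $j$, then $|h(y)-h(y(\mathbf a))|\le1/2$.

(d) All coefficients, and all values of $h$ on $Y$, are at most $N^{C\log k}$.

**Proof:** Put $\Lambda=\gamma(w-1)+2$ and $s=\log N$.

*Layers and groups.* A variable shares a clause with at most $\gamma(w-1)$ others. Greedy coloring therefore divides the variables into layers $1,\dots,\Lambda-1$, so that no clause has two variables in one layer.

Divide each layer into as few groups of at most $s$ variables as possible. This gives at most $v/s+\Lambda-1\le k$ groups. Add empty groups to the first layer to obtain exactly $k$, and number the groups in order of their layers. Write $i\prec j$ if group $i$ lies in a strictly earlier layer than group $j$. For each group, let the indices $a\in[N]$ name all its truth assignments, with repetition if necessary.

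*Channels.* A group meets at most $\gamma s$ clauses, so a clause shares a group with fewer than $f=w\gamma s$ other clauses. Greedy coloring assigns each clause a *channel* in $[f]$ so that at most one clause of each channel meets any given group.

Each clause visits its groups in increasing order of layers. Regard 0 as the predecessor of its first group. For $i=0$ or $i\prec j$, define $u_{jai}\in\{0,1\}^f$ to have a 1 in a given channel exactly when

- some clause of that channel meets group $j$,
- the predecessor of $j$ in that clause is $i$, and
- assignment $a$ makes the literal of that clause in group $j$ false.

Let $u_j^*$ have a 1 in the channels of the clauses whose last group is $j$. Consider

$$G(\mathbf a)=\sum_{r\ge1}\ \sum_{j_1\prec\cdots\prec j_r}u_{j_1a_{j_1}0}\;u_{j_2a_{j_2}j_1}\cdots u_{j_ra_{j_r}j_{r-1}}\;u^*_{j_r}. \tag{3}$$

This expression has at most $W=(k+1)^\Lambda$ terms, each with at most $\Lambda$ factors.

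Suppose a term has a 1 in some channel. Consecutive factors then refer to clauses of that channel that meet a common group, and hence to the same clause. So the term has a 1 precisely when a clause of that channel visits exactly the groups $j_1,\dots,j_r$ and has all its literals false. Thus $\mathrm{val}(G(\mathbf a))$ counts the false clauses in each channel.

*The chain.* Take the packing $(M,\varphi)$ of Lemma 2, and put $\Gamma=(kM)^\Lambda$. Starting from $R_0=1$, define for each layer $r$

$$S^{(r)}=kMR_{r-1},\qquad B^{(r)}=32k\Gamma\,(S^{(r)})^2,\qquad R_r=(N+1)B^{(r)}.$$

For a group $j$ in layer $r$, put $S_j=S^{(r)}$ and $B_j=B^{(r)}$. Define

$$L_{ja}(y)=aB_j+\varphi(u_{ja0})+\sum_{i\prec j}\varphi(u_{jai})\,y_i,\qquad h(y)=\sum_j\varphi(u_j^*)\,y_j .$$

For (b), observe that $L_{ja}(y)-aB_j$ has at most $k$ terms, each between 0 and $MR_{r-1}$ on $Y$. Induction on $j$ then also gives $y(\mathbf a)\in Y$.

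For (d), Lemma 2 gives $\log M=O(s\log k)$. Hence $\log R_r\le2\log R_{r-1}+O(s\log k)$, with constants depending only on $w$ and $\gamma$. There are fewer than $\Lambda$ layers, so all the numbers concerned have logarithm $O(s\log k)$.

For (a), note that $M$ divides every $B_j$. Expanding the recursion modulo $M$ reproduces (3):

$$h(y(\mathbf a))\equiv\varphi(G(\mathbf a))\pmod M .$$

Let $\mathcal T$ consist of the integers in $[0,N^{C\log k}]$ whose residues are decoded as the zero vector. Then $h(y(\mathbf a))\in\mathcal T$ exactly when $\mathbf a$ satisfies the formula.

For (c), put $\eta=1/(2\Gamma)$, and let $E_r$ be the largest value of $|y_j-y_j(\mathbf a)|$ in the first $r$ layers. Then $E_1\le\eta$ and $E_r\le\eta+(k-1)ME_{r-1}$, so $E_r\le\eta(kM)^{r-1}$. The error in $h$ is at most $kME_{\Lambda-1}\le1/2$. ∎

The constant $C$ does not depend on $k$. For large $k$, trying every target in $\mathcal T$ is therefore cheap compared with trying all $N^k$ choices.

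**Lemma 4:** Assume SETH, and let $0<\varepsilon<1$. There are $w$, $\gamma$ and $k_0$ such that, for each $k\ge k_0$, no algorithm decides in time $O(N^{(1-\varepsilon)k})$ whether a given $\tau\in\mathcal T$ is attained by a given chain from Lemma 3.

**Proof:** Choose $w$ and $\gamma$ from (H) with $\delta=\varepsilon/2$. Applying such an algorithm to every $\tau\in\mathcal T$ decides satisfiability in time $O(N^{(1-\varepsilon)k+C\log k+2})$. We have $N\le2\cdot2^{v/(k-\Lambda)}$, and for all large $k$,

$$\frac{(1-\varepsilon)k+C\log k+2}{k-\Lambda}\le1-\frac\varepsilon2 .$$

This contradicts (H). ∎

## 5. Determining the Exponent of the GLP Problem

It remains to turn the choices of a chain into faces of a polytope.

The first candidate is a product of $k$ polygons with $N$ vertices each. This has $N^k$ extreme points and only $kN$ facets in dimension $2k$. But a linear form on a product is a sum of $k$ independent terms. By sorting the partial sums from the two halves, one finds an extreme point on a given hyperplane in about $N^{\lceil k/2\rceil}$ steps. Half the exponent is lost.

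We use instead a deformed product, a type of construction developed by Amenta and Ziegler [1]. Each vertex of each polygon moves according to its own affine function of the earlier coordinates. This gives the main result.

**Theorem 1:** Assume SETH. For every $\varepsilon>0$ there is a $\kappa_0$ such that

$$(1-\varepsilon)\kappa\le e(n,q)\le\kappa+1$$

whenever $\kappa=\min(q,\lfloor n/2\rfloor)\ge\kappa_0$.³ The lower bound holds already for deciding feasibility. When $q=n$, it holds even if $P$ is a hyperplane and the system defining $Q$ is nondegenerate.

Given a chain from Lemma 3, define

$$g_{jt}(y)=\sum_{a=1}^t\bigl(y_j-L_{ja}(y)\bigr)\quad(0\le t\le N),\qquad\bar g_j(y)=\max_{0\le t\le N}g_{jt}(y).$$

Let $\Pi$ be the set of $(y,z)\in R^{2k}$ that satisfy, for every $j$, the following *block* of $N+2$ inequalities:

$$\begin{aligned}
&L_{j1}(y)\le y_j\le L_{jN}(y),\\
&z_j\ge g_{jt}(y)\qquad(1\le t\le N-1),\\
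&z_j\le N(N+1)B_j+1 .
\end{aligned} \tag{4}$$

We shall also use the *tangent rows* of block $j$:

$$2z_j\ge g_{j,a-1}(y)+g_{ja}(y)\qquad(a\in[N]). \tag{5}$$

The proof of the theorem rests on the following description of the active rows.

**Lemma 5:** The set $\Pi$ is a polytope, and the following hold at each of its points.

(i) At most two rows of block $j$ are active, and their coefficient vectors on $(y_j,z_j)$ are linearly independent.

(ii) If two rows of block $j$ are active, then $y_j=L_{ja}(y)$ for some $a$. Conversely, two are active if $y_j=L_{ja}(y)$ and $z_j=\bar g_j(y)$.

(iii) All tangent rows are satisfied. Tangent row $a$ of block $j$ is active if and only if $y_j=L_{ja}(y)$ and $z_j=\bar g_j(y)$. This occurs for at most one $a$.

**Proof:** Lemma 3(b), the first line of (4) and induction on $j$ give $y\in Y$. Since $S_j<B_j$, it follows that

$$L_{j1}(y)<L_{j2}(y)<\dots<L_{jN}(y).$$

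Also $z_j\ge g_{j1}(y)\ge0$, so $\Pi$ is bounded.

The differences $g_{jt}-g_{j,t-1}=y_j-L_{jt}$ strictly decrease with $t$. If $L_{jt}<y_j<L_{j,t+1}$, the maximum defining $\bar g_j$ is attained only at $t$. If $y_j=L_{ja}$, it is attained exactly at $a-1$ and $a$. In both cases some maximizing index lies between 1 and $N-1$, so $z_j\ge\bar g_j$. This proves (iii).

The upper bound on $z_j$ exceeds $\bar g_j$ on $Y$, so it is never active together with a row $z_j\ge g_{jt}$. Hence at most one row is active unless $y_j=L_{ja}$ for some $a$.

Suppose $y_j=L_{ja}$. If $1<a<N$, two rows are active exactly when $z_j=\bar g_j$, namely those for $t=a-1$ and $t=a$. If $a=1$ or $a=N$, one bound on $y_j$ is active. It is joined by exactly one other row when $z_j$ is at either end of its range, and by none otherwise.

Finally, the coefficient vectors on $(y_j,z_j)$ are $(\pm1,0)$, $(t,-1)$ and $(0,1)$. Each pair just described is independent. ∎

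Block $j$ involves no variable of a later block. The active rows of (4) thus form a block triangular matrix and are independent. Consequently (4) is nondegenerate, and the $y$-parts of the extreme points of $\Pi$ are exactly the points $y(\mathbf a)$.

**Proof of the theorem:** The upper bound is (1). For the lower bound we may assume $\varepsilon<1$. Put $k=\kappa$, and take a chain and a target $\tau$ as in Lemma 4.

If $q=n$, let $Q=\Pi$ for even $n$ and $Q=\Pi\times[0,1]$ for odd $n$. Let $P$ be the hyperplane $h(y)=\tau$. By the preceding remark, $P\cap Q^*$ is nonempty exactly when $\tau$ is attained.

If $q<n$, then $k\le q\le2k\le n$. Distribute the constraints as follows.

- For $q-k$ of the blocks, place (4) in the system for $Q$.
- For the other $2k-q$ blocks, place (4) in the system for $P$ and (5) in the system for $Q$.
- Add to $P$ the equation $h(y)=\tau$, and equations fixing the remaining $n-2k$ variables at zero.
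- Add to $Q$ bounds on all variables, loose enough to be inactive on $\Pi\times\{0\}$.

By Lemma 5, the rows of $Q$ active at a point of $P\cap Q$ are independent, and their number is at most

$$2(q-k)+(2k-q)=q .$$

If their number is $q$, every block contributes its maximum. Then $y=y(\mathbf a)$ for some $\mathbf a$, so $\tau$ is attained. Conversely, if $h(y(\mathbf a))=\tau$, the point with $y=y(\mathbf a)$ and $z_j=\bar g_j(y)$ lies in $P\cap Q$ and has $q$ active rows of $Q$.

In both cases there are $O(N)$ inequalities, with integer data of $O(\log N)$ bits, and they are constructed in time $N(\log N)^{O(1)}$. For large $k$, an exponent below $(1-\varepsilon)k$ would contradict Lemma 4. ∎

The theorem concerns total running time, so it applies equally to cuts, ranking and 0-1 reformulation. It also shows that removing degeneracy, the chief technical concern of [10], leaves the asymptotic exponent of the extreme point problem unchanged.

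## 6. Concave Programming, Degeneracy and Convex Hulls

The same chains determine the asymptotic exponents of several other problems usually solved by enumeration. Recall that the *width* of a point set is the least distance between two parallel hyperplanes enclosing it.

**Theorem 2:** Assume SETH. For every $\varepsilon>0$ and every sufficiently large fixed $n$, each of the following problems in $R^n$ has exponent at least $(1/2-\varepsilon)n$.

(i) Maximize $\|x\|^2$ over a polytope given by $m$ inequalities.

(ii) Decide whether a system of $m$ inequalities defining a polytope is degenerate.

(iii) Count the extreme points of such a polytope, or the facets of the convex hull of $m$ points.

(iv) Compute the squared width of $m$ points.

All four have exponent at most $n/2+1$. This follows from enumeration for (i)–(iii), and from the $O(m^{\lceil n/2\rceil})$ algorithm described in [4] for (iv). Enumeration also minimizes any concave quadratic over a polytope, and (i) is a special case of that problem.

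Part (i) needs a different polytope, since a quadratic objective must now force the choices that the extreme point condition forced before. We place each polygon close to a parabola, with a sharp corner at each value $L_{ja}(y)$.

Put $Z=\max_j(N+1)^2B_j^2$. Let $K$ be defined by $h(y)=\tau$ and, for every $j$,

$$\begin{aligned}
&B_j/2\le y_j\le(N+\tfrac12)B_j,\qquad0\le z_j\le Z,\\
&z_j\ge2aB_jy_j-a^2B_j^2+\tfrac34B_j\,|y_j-L_{ja}(y)|\qquad(a\in[N]).
\end{aligned} \tag{6}$$

Each absolute value constraint stands for two linear inequalities. Define

$$\Phi(y,z)=\sum_j\frac{y_j^2-z_j}{S_j^2}.$$

**Lemma 6:** If $\tau$ is attained, some point of $K$ has $\Phi\ge0$. If some point of $K$ has $\Phi\ge-1$, then $\tau$ is attained.

**Proof:** Within one block write $B,S$ for $B_j,S_j$. By (2), $S\le B/32$. The last line of (6) is equivalent to

$$y_j^2-z_j\le(y_j-aB)^2-\tfrac34B\,|y_j-L_{ja}(y)|. \tag{7}$$

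Suppose $y=y(\mathbf a)$ and $h(y)=\tau$. Put $\theta_j=y_j-a_jB\in[0,S]$ and $z_j=y_j^2-\theta_j^2$. The bounds in (6) hold, and (7) is an equality for $a=a_j$. If $t=|a-a_j|\ge1$, then

$$(y_j-aB)^2-\theta_j^2\ \ge\ tB(B-2S)\ \ge\ \tfrac34B(tB+S)\ \ge\ \tfrac34B\,|y_j-L_{ja}(y)| .$$

So $(y,z)\in K$, and $\Phi=\sum_j\theta_j^2/S_j^2\ge0$.

Conversely, take any $(y,z)\in K$, and note that $y\in Y$. Choose $a_j\in[N]$ with $\theta_j=|y_j-a_jB|\le B/2$, and put $\delta_j=|y_j-L_{ja_j}(y)|$. Lemma 3(b) gives $\theta_j-S\le\delta_j$. Therefore

$$\theta_j^2-S^2\le\delta_j(B/2+S)\le\tfrac58B\delta_j .$$

By (7), $y_j^2-z_j\le S^2-B\delta_j/8$. Summing over $j$ and using (2), we obtain

$$\Phi\le k-4k\Gamma\sum_j\delta_j .$$

If $\Phi\ge-1$, every $\delta_j$ is at most $1/(2\Gamma)$. By Lemma 3(c), the integers $\tau$ and $h(y(\mathbf a))$ then differ by at most $1/2$, so they are equal. ∎

**Proof of the theorem:** We reduce the question whether $\tau$ is attained to a constant number of instances with $m=O(N)$ and data of $O(\log N)$ bits. Each reduction takes time $N(\log N)^{O(1)}$. The dimension is $2k$ in (i)–(iii) and $2k+1$ in (iv). To reach the other parity, replace $K$ by $K\times\{0\}$ and $\Pi$ by $\Pi\times[0,1]$. Since $k\ge n/2-1$, Lemma 4 then gives the result.

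(i) Choose a multiple $\Omega$ of $2\prod_jS_j^2$ with $kZ\le\Omega\le N^{O(1)}$. Introduce coordinates

$$x_j=\frac{y_j}{S_j},\qquad x_{k+j}=\frac{z_j}{\Omega}-\frac{\Omega}{2S_j^2}.$$

Then

$$\|x\|^2=\Phi+\sum_j\frac{z_j^2}{\Omega^2}+\rho,\qquad\text{where }\rho=\sum_j\frac{\Omega^2}{4S_j^4}.$$

The middle term lies in $[0,1]$ on $K$. By Lemma 6, $\tau$ is attained exactly when $K$ has a point with $\|x\|^2\ge\rho$. The case of empty $K$ is detected beforehand by linear programming.

(ii) Adjoin $h(y)\le\tau$ to the nondegenerate system (4). The result is degenerate exactly when an extreme point of $\Pi$ has $h=\tau$.

(iii) For a noninteger $\theta$, let $J(\theta)$ be the number of extreme points of $\Pi\cap\{h\le\theta\}$ minus the number of extreme points of $\Pi\cap\{h\ge\theta\}$. The extreme points on the cutting hyperplane cancel. Since $h$ is integral at the extreme points of $\Pi$, the difference $J(\tau+\frac12)-J(\tau-\frac12)$ is twice the number of those with $h=\tau$.

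Each piece is empty or full dimensional. Polarity about an interior point, found by linear programming, turns its extreme points into the facets of the convex hull of $O(N)$ points.

(iv) Write the nonempty polytope of (i) as $K=\{x:Fx\le p\}$. Consider the polytope in $(x,t)$ given by

$$Fx\le p+U(1-t)\mathbf 1,\qquad-Fx\le p+U(1+t)\mathbf 1,\qquad|t|\le1 .$$

It is symmetric about the origin. For a sufficiently large integer $U=N^{O(1)}$, the origin is interior and the face $t=1$ is $K\times\{1\}$.

Its extreme points have coordinates of $O(\log N)$ bits. Each therefore has $\|x\|\le N^{O(1)}$, and either $|t|=1$ or $|t|\le1-N^{-O(1)}$. Stretch the last coordinate by a sufficiently large $T=N^{O(1)}$. The farthest extreme points then come from $|t|=1$, and their distance $R$ from the origin satisfies

$$R^2=T^2+\max_K\|x\|^2 .$$

The polar of the stretched polytope is the convex hull of $O(N)$ explicitly given points. It is symmetric with inradius $1/R$, so its squared width is $4/R^2$. This determines the answer to (i). ∎

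## 7. Special Structures and Strengthened Bounds

<u>Polytopes in Standard Form</u>

Charnes posed the problem for a polytope $\{\xi\ge0:D'\xi=d'\}$. Suppose there are $m$ variables and a fixed number $k$ of independent equations. With one side equation, trying all bases gives exponent at most $k$. This too is asymptotically best possible.

**Theorem 3:** Assume SETH. For every $\varepsilon>0$ and all sufficiently large fixed $k$, deciding whether such a polytope has an extreme point on a given hyperplane has exponent at least $(1-\varepsilon)k$.

**Proof:** Given a chain, take $kN$ variables $\xi_{ja}\ge0$ and the equations

$$\sum_a\xi_{ia}-\sum_{j>i}\sum_a\beta_{jai}\,\xi_{ja}=h_i\qquad(i\in[k]). \tag{8}$$

Backward induction on $i$ shows that the solution set is bounded. Since $h_i>0$ and the $\beta$'s are nonnegative, every solution has a positive $\xi_{ia}$ for each $i$. An extreme point has at most $k$ positive components, so it has exactly one, say $\xi_{ia_i}$, for each $i$. Conversely, each $\mathbf a$ gives a triangular basis with a positive solution.

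At this extreme point, multiply equation $i$ by $y_i(\mathbf a)$ and sum over $i$. The result is

$$\sum_{j,a}L_{ja}(0)\,\xi_{ja}=h(y(\mathbf a)).$$

Thus $\tau$ is attained exactly when the left side equals $\tau$ at some extreme point. Now apply Lemma 4. ∎

<u>Faces of Small Codimension</u>

Theorem 1 requires $\kappa$ to be large. When $n$ is large relative to $q$, both this requirement and the factor $1-\varepsilon$ can be removed.

**Theorem 4:** Assume SETH. If $q\ge2$ and $n\ge q(q+3)/2$, then $q\le e(n,q)\le q+1$.

The proof uses two familiar devices: storing assignments as residues, and linearizing products of affine functions as Sherali and Adams do [20].⁴ The point is that $q$ active rows suffice to make the whole linearization exact.

**Proof:** The upper bound is (1). For the lower bound, take any formula of width $w$ with $v$ variables, and fix an integer $g$.

Divide the variables into $qg$ blocks of at most $s=\lceil v/(qg)\rceil$ variables. Give the blocks distinct primes in $[2^s,2^{s+1}]$, which is possible for large $v$. Let the residues modulo each prime name all assignments to its block. Allot $g$ blocks to each of $q$ integers $x_i\in[0,N-1]$, where $N=2^{(s+1)g}$. By the Chinese remainder theorem, every truth assignment is represented by some $x$.

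For a given clause, let $\pi_i$ be the product of the primes of those blocks of $x_i$ that meet the clause. Put $t_i=\prod_{j\ne i}\pi_j$. Then $tx\equiv t_ix_i\pmod{\pi_i}$, and $t_i$ is invertible modulo $\pi_i$. So the truth of the clause depends only on the integer $tx$, which lies in $[0,q2^{(s+1)w}N]$. Call an integer in this range *forbidden* if its residues make the clause false.

Introduce variables $X_{ij}=X_{ji}$, bringing the total to $q(q+3)/2$. For a quadratic polynomial in $x$, let $\langle\,\cdot\,\rangle$ denote the affine function obtained by replacing each $x_ix_j$ by $X_{ij}$. With $a$ ranging over integers, define $P$ by

$$\begin{aligned}
&0\le x_i\le N-1,\qquad0\le X_{ij}\le N^2,\\
&\langle(x_i-a)(x_i-a-1)\rangle\ge0&&(0\le a\le N-2),\\
&\langle(x_i\pm x_j-a)^2\rangle\ge0&&(i<j,\ |a|\le2N),\\
&\langle(tx-a)^2\rangle\ge1&&(\text{each clause, each forbidden }a).
\end{aligned}$$

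Any further coordinates are fixed at zero in $P$. Define $Q$ by

$$\langle(x_i-a)^2\rangle\ge0\qquad(0\le a\le N-1),$$

together with the bounds $\pm(N^2+1)$ on all coordinates. These bounds are inactive on $P$.

Put $E_{ij}=X_{ij}-x_ix_j$. On $P$ we have $E_{ii}\ge0$, as one sees by choosing $a\le x_i\le a+1$ in the second line. Hence the row

$$\langle(x_i-a)^2\rangle=E_{ii}+(x_i-a)^2$$

is active only if $x_i=a$ and $E_{ii}=0$. At most one row is active for each $i$. A point of $P\cap Q^*$ therefore has $x$ integral and every $E_{ii}=0$.

Taking $a=x_i\pm x_j$ in the third line now gives $\pm2E_{ij}\ge0$, so $E=0$. The fourth line then says that $x$ represents a satisfying assignment. Conversely, any such $x$, with $X_{ij}=x_ix_j$, gives a point of $P\cap Q$ with $q$ active rows. They are independent because each contains its own variable $X_{ii}$.

The number of inequalities, and the time to write them down, are at most $2^{(1+w/g)v/q}v^{O(1)}$. The data have $O(v)$ bits. If $e(n,q)<q$, choose $\alpha$ with $\max(1,e(n,q))<\alpha<q$. Satisfiability is then decidable in time

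$$2^{(\alpha/q)(1+w/g)v}\,v^{O(1)}.$$

Put $\delta=(1-\alpha/q)/2$, which does not depend on $w$. For every $w$, a large enough $g$ makes this time $O(2^{(1-\delta)v})$, contrary to SETH. ∎

## 8. Example

We illustrate Sections 4 and 5 with the formula

$$(p\vee r)\wedge(\bar p\vee\bar r).$$

The constants below are smaller than those of the general construction, but suffice here.

Let $p$ form group 1 and $r$ form group 2. Let $a=1$ mean false and $a=2$ mean true. The two clauses occupy two channels, which we store modulo 2 and modulo 3. Thus $M=6$, and the vectors $(0,0)$, $(1,0)$, $(0,1)$, $(1,1)$ have residues $0,3,4,1$.

With $B_1=B_2=6$, and with terms of residue 0 omitted, the chain is

$$L_{11}=9,\qquad L_{12}=16,\qquad L_{21}=6+3y_1,\qquad L_{22}=12+4y_1,\qquad h=y_2 .$$

Because $N=2$, the $z$ coordinates are not needed. We may take for $Q$ the quadrilateral

$$9\le y_1\le16,\qquad6+3y_1\le y_2\le12+4y_1 .$$

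Its extreme points are shown in Table 1.

| $p$ | $r$ | $y_1$ | $y_2$ | $y_2 \bmod 2$ | $y_2 \bmod 3$ | false clause |
|---|---|---|---|---|---|---|
| false | false | 9 | 33 | 1 | 0 | first |
| false | true | 9 | 48 | 0 | 0 | none |
| true | false | 16 | 54 | 0 | 0 | none |
| true | true | 16 | 76 | 0 | 1 | second |

Table 1

The targets are the multiples of 6. The line $y_2=\tau$ meets $Q$ for each of $\tau=36,42,\dots,72$, so the linear relaxation is feasible for all seven. The GLP problem is feasible only for $\tau=48$ and $\tau=54$, which correspond to the two satisfying assignments.

## FOOTNOTES

¹ All our reductions are deterministic. If SETH is assumed for randomized algorithms, the lower bounds hold for randomized algorithms as well.

² Here is one source of such fields. Take a real quadratic field whose discriminant is a product of twelve distinct primes congruent to 1 modulo 8. The prime 2 splits. By genus theory, the class group modulo the two primes over 2 has 2-rank at least 8. This exceeds the Golod–Shafarevich threshold, which here is $2+2\sqrt5$. So the maximal everywhere unramified 2-extension in which these two primes split completely is infinite. It has subfields of every degree $2^j$ over the quadratic field, all totally real and with the same root discriminant.

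³ We obtain no numerical value for $\kappa_0$, because SETH does not specify how $w$ depends on $\delta$. The same applies to the thresholds in Theorems 2 and 3. The exact value of $e(n,q)$ for a given pair $(n,q)$ is not determined here.

⁴ We claim no novelty for the encoding by residues. See [7, 23] for related uses, and Fischer [9] for other recent work on the conditional hardness of geometric problems in small dimension.
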